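# The Sample Cost of Combining Adversaries with Anti-adversaries in Multiclass Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining adversaries with anti-adversaries has been proposed as a way to improve fairness between classes. Its theory describes the population optimum of a binary linear classifier, whereas the method is run on finitely many samples from many classes. This study determines the worst-case cost of that step for linear classifiers with $k\ge21$ classes in dimension $d\ge4k$. We assume $\ell_\infty$ perturbations, equally likely classes, and the existence of a linear classifier with no error on the perturbed samples. The learner must output a linear classifier whose error on perturbed samples is at most $\tau\le1/30$ in every class. With adversaries only, $O(kd/\tau)$ samples per class suffice. We prove that if one class is perturbed anti-adversarially and the others adversarially, every such learner needs $\Omega(k^2d\log(d/k)/\tau)$ samples per class on some distribution. A matching upper bound holds for $\tau\ge(k/d)^k$, even with sample-wise directions and bounds fixed before training.

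## 1 Introduction

Adversarial training replaces a sample $x$ with label $y$ by a nearby point of largest loss. Zhou, Yang, and Wu (2023) proposed to replace some samples by a nearby point of smallest loss, called an anti-adversary:

$$x_{\rm adv}=x+\arg\max_{\|\delta\|\le\epsilon}\ell(f(x+\delta),y),\qquad x_{\text{at-adv}}=x+\arg\min_{\|\delta\|\le\epsilon}\ell(f(x+\delta),y).\tag{1}$$

They analyzed two Gaussian classes, one perturbed anti-adversarially with bound $\epsilon$ and the other adversarially with bound $\rho\epsilon$. This combination moves the optimal linear boundary further than adversaries alone, and it can narrow the gap between the two class errors. They then applied the idea to multiclass data and measured fairness by the worst-class error.

To benefit from a population optimum, a learner must approach it from samples. For two classes, changing the perturbation direction only shifts a halfspace, so anti-adversaries appear to be statistically free. This study asks whether that remains true for many classes.

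The answer is negative. An adversary asks whether a cube lies inside a decision cell, which can be checked one facet at a time. An anti-adversary asks whether a cube meets the cell, which is a linear program involving all facets together. We construct distributions on which these programs read many bits from each weight of the classifier, and on which no linear classifier can avoid committing to those bits.

We work with $\ell_\infty$ perturbations, balanced classes, $d\ge4k$, and a target worst-class error $\tau\le1/30$ on the perturbed samples. Some linear classifier is assumed to have zero error. This study makes two contributions.

- For $k\ge21$ and any $\epsilon>0$ and $\rho\ge0$, one anti-adversarial class forces every learner with linear output to use $\Omega(k^2d\log(d/k)/\tau)$ samples per class in the worst case. This exceeds what adversaries alone require by a factor $\Omega(k\log(d/k))$.
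- The lower bound is optimal up to a constant for $\tau\ge(k/d)^k$. We also give a relaxed objective that agrees with the original one for two classes and needs only $O(kd\log(k/\tau)/\tau)$ samples per class.

## 2 Related Work

### 2.1 Perturbation Directions and Generalization

Xu et al. (2021) used class-wise bounds to reduce the unfairness of adversarial training, and Zhang et al. (2026) studied such bounds on long-tailed data. Loss-minimizing perturbations were also used in training by Dong et al. (2023).

Cullina, Bhagoji, and Mittal (2018) proved that norm-bounded adversaries do not increase the VC dimension of halfspaces. Sundaram et al. (2021) extended the bound $d+1$ to samples that may move toward either label under a common seminorm cost. Our result shows that the number of parameters no longer governs the sample size when there are many classes.

Filmus et al. (2026) exhibited a specially built class of VC dimension one whose expansion by intervals has infinite VC dimension. Montasser, Hanneke, and Srebro (2019) proved lower bounds for proper robust learning by designing a hypothesis class in which every member fails somewhere. We use the same principle, but our class is fixed to be all linear classifiers. The data must therefore enforce the failures.

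### 2.2 Polytopes and Bit Extraction

The closest mathematical result concerns polytopes with $v$ vertices in $\mathbb R^q$. Kupavskii (2020) bounded their VC dimension by $O(q^2v\log v)$. Kalmanovich and Kontorovich (2026) determined its order to be $qv\log\binom vq$ for $q\ge4$ and $v\ge q+1$. Membership in such a polytope is a linear program of the same shape as ours, so we do not claim the order of the VC dimension as new.

A VC lower bound does not give a learning lower bound here. An anti-adversarial sample only asks a cell to be large, and a constant classifier fits every shattered set of samples from one class. Our main work is to exclude every such escape (Lemmas 2 and 3).

Our digit encoding follows the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017), and the bit extraction of Bartlett et al. (2019). Geometric enforcement of an inversion constraint appears in Abrahamsen, Adamaszek, and Miltzow (2018). The final averaging step is that of Ehrenfeucht et al. (1989). Our upper bounds apply standard methods (Calafiore and Campi 2005; Goldberg and Jerrum 1995).

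## 3 Theoretical Investigation

Three choices of perturbation directions are compared below. The proofs of the theorems are in the appendix.

### 3.1 Notation

Throughout, $k\ge2$, $d\ge4k$, and $0<\tau\le1/30$. The labels are $0,\dots,k-1$, and $[n]=\{1,\dots,n\}$. A linear classifier $f$ consists of $k$ affine functions $f_y$ on $\mathbb R^d$, with weight vectors $w_y$. It has $p=k(d+1)$ parameters. Its cell for class $y$ is

$$\mathcal C_y(f)=\{z: f_y(z)>f_j(z)\text{ for all }j\ne y\}.$$

A sample $(x,y,r)$ carries a signed bound $r$, fixed before training. Its *cube* is $\{z:\|z-x\|_\infty\le|r|\}$.

- If $r\ge0$, the sample is adversarial, and $f$ *fits* it when its cube is contained in $\mathcal C_y(f)$.
- If $r<0$, the sample is anti-adversarial, and $f$ fits it when its cube meets $\mathcal C_y(f)$.

This is Eq. (1) with the 0–1 loss. Let $\mathcal R(f,y)$ be the probability that $f$ does not fit a sample of class $y$, and let $\mathcal R_{\max}(f)=\max_y\mathcal R(f,y)$.

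A distribution is *admissible* if each class has probability $1/k$ and some linear classifier has $\mathcal R_{\max}=0$. A *learner with $m$ samples per class* receives $km$ independent samples and outputs a linear classifier. It may be randomized and computationally unbounded. It *succeeds* on a distribution if its output has $\mathcal R_{\max}\le\tau$ with probability at least $2/3$.

### 3.2 Case I: Adversaries Only

With adversaries only, fitting a sample is a convex condition on the parameters. This gives the baseline.

**Theorem 1.** *If $m\ge3k(d+1)/\tau$, some learner succeeds on every admissible distribution whose signed bounds are all nonnegative.*

The bounds may differ from sample to sample, so varied bounds alone do not raise this guarantee.

### 3.3 Case II: One Anti-adversarial Class

We now extend the scheme in Corollaries 2 and 4 of Zhou, Yang, and Wu (2023) to $k$ classes. The following is our main result.

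**Theorem 2.** *Let $k\ge21$, $\epsilon>0$, and $\rho\ge0$. Let class $0$ be anti-adversarial with bound $\epsilon$, and let every other class be adversarial with bound $\rho\epsilon$. Put*

$$D=\Big\lfloor\frac{k-9}{12}\Big\rfloor^2\Big\lfloor\frac d6\Big\rfloor\Big\lfloor\log_4\frac dk\Big\rfloor.$$

*If $m\le D/(100\tau)$, then for every learner there is a finitely supported admissible distribution on which its output has $\mathcal R_{\max}>\tau$ with probability at least $9/20$.*

The theorem covers reweighting, meta learning, and any other rule that selects a linear classifier from the samples. It also extends to two other goals.

**Corollary 1.** *The lower bound of Theorem 2 also holds for reaching average error at most $\tau/k$. It holds as well for reaching expected cross-entropy at most $\tau\ln2$ in every class, on samples perturbed by Eq. (1). The infimum of this cross-entropy on the hard distributions is zero.*

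*Proof.* The worst-class error is at most $k$ times the average error. Outside $\mathcal C_y(f)$, the softmax probability of $y$ is at most $1/2$, so an unfitted sample has perturbed cross-entropy at least $\ln2$. Each goal therefore implies $\mathcal R_{\max}\le\tau$. Since the support is finite, scaling up a zero-error classifier drives the cross-entropy to zero. ∎

### 3.4 Case III: Arbitrary Directions and Bounds

Each sample may now have its own direction and bound.

**Theorem 3.** *There is an absolute constant $C$ with the following property. If $k\ge3$ and*

$$m\ge\frac{Ckd}{\tau}\Big(k\log\frac dk+\log\frac1\tau\Big),$$

*then every learner whose output fits all training samples succeeds on every admissible distribution.*

Theorems 2 and 3 together give the exact order.

**Corollary 2.** *For $k\ge21$ and $(k/d)^k\le\tau\le1/30$, the optimal number of samples per class is $\Theta(k^2d\log(d/k)/\tau)$ in both Case II and Case III.*

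Thus one anti-adversarial class is already as expensive as the fully general combination.

### 3.5 Summarization

In the range of Corollary 2, the results are as follows.

| Perturbation directions | Samples per class |
|---|---|
| Adversaries only, arbitrary bounds | $O(kd/\tau)$ |
| One anti-adversarial class | $\Theta(k^2d\log(d/k)/\tau)$ |
| Arbitrary directions and bounds | $\Theta(k^2d\log(d/k)/\tau)$ |

The lower bound concerns the population value of the combined training objective. It does not bound the natural error, or the robust error under a different perturbation. It applies to learners with linear output. The hard distributions have very small margins relative to their diameter, and no claim is made for Gaussian data.

## 4 Methodology

The extra cost arises because one perturbation must beat all competing classes at once. A relaxed objective lets an anti-adversary use a separate perturbation against each competitor. We say that $f$ *fits $(x,y,r)$ pairwise* if

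$$f_y(x)-f_j(x)-r\|w_y-w_j\|_1>0\qquad\text{for all }j\ne y.\tag{2}$$

For $r\ge0$, this is the usual robust margin condition and is equivalent to fitting. For $k=2$, it is equivalent to fitting for both signs of $r$. The binary analysis of Zhou, Yang, and Wu (2023) therefore applies equally to both objectives.

**Theorem 4.** *Define errors and admissibility by Eq. (2). There is an absolute constant $C$ such that, if $m\ge Ckd\log(k/\tau)/\tau$, every learner whose output fits all training samples pairwise succeeds on every admissible distribution.*

This guarantee is for the relaxed error. Theorem 2 rules out the same guarantee for the original error.

## 5 Conclusions

This study examined how far the binary theory of anti-adversaries extends to multiclass linear classifiers learned from samples. Under the assumptions of Corollary 2, reversing the perturbation direction of one class raises the worst-case sample size from $O(kd/\tau)$ to $\Theta(k^2d\log(d/k)/\tau)$ per class. The optimal rates for nonlinear outputs, for Euclidean perturbations, and for constant average error are not determined here.

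## Appendix A: Proof of Theorem 1

For each sample, require the left side of Eq. (2) to be at least $1$ for all $j\neq y$. Since $r\ge0$, this defines a closed convex subset of the parameter space $\mathbb R^p$. Almost surely, the sets of finitely many samples have a common point, namely a large multiple of a zero-error classifier. The learner returns the unique common point of least Euclidean norm.

Consider $n+1$ samples with solution $W$. Their sets and the open ball of radius $\|W\|_2$ about the origin have empty intersection. By Helly's theorem, at most $p+1$ of these sets already have empty intersection, and one of them must be the ball. Hence at most $p$ samples determine $W$, and deleting any other sample leaves the solution unchanged.

By exchangeability, the expected average error after $n$ samples is at most $p/(n+1)$. With $n=km$, this gives $\mathbb E\mathcal R_{\max}\le kp/(km+1)\le\tau/3$. Markov's inequality completes the proof. ∎

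## Appendix B: Proof of Theorem 2

Put

$$L=\lfloor(k-9)/12\rfloor,\qquad J=\lfloor d/6\rfloor,\qquad h=\lfloor\log_4(d/k)\rfloor,\qquad B=2^{h+1}.$$

Then $D=L^2Jh$. We store $Lh$ bits in each of $LJ$ pairs of weights and read them with linear programs. We then force the learner to use essentially these same programs.

### B.1 Storing Digits in One Number

A *digit* is an integer $I\in\{0,\dots,B-1\}$. Its binary positions are $0,\dots,h$, and $\pi(I)\in\{0,1\}$ denotes its parity. For an array $(\lambda_{\ell,I})$ with $\ell\in[L]$, define the linear forms

$$t_\ell=\sum_I\lambda_{\ell,I},\qquad \mu_\ell=\sum_II\lambda_{\ell,I},\qquad o_\ell=\sum_I\pi(I)\lambda_{\ell,I},$$

$$Q=\sum_{\ell=1}^LB^{-2\ell}\sum_I\big(I^2-\pi(I)\big)\lambda_{\ell,I}+B^{-2L}t_1.$$

All their coefficients are nonnegative. A *chain* is a nonnegative array satisfying

$$\mu_1=B,\qquad t_{\ell+1}-t_\ell=0,\qquad \mu_{\ell+1}-Bo_\ell=0\qquad(1\le\ell<L).\tag{3}$$

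**Lemma 1.**

*(a) Every chain has $t_1>0$ and $t_1Q\ge1$.*

*(b) A chain with $t_1Q=1$ is determined by $t_1$.*

*(c) For any even digits $I_1,\dots,I_L$, there is a chain with $t_1Q=1$ whose row $\ell$ is supported on $\{I_\ell,I_\ell+1\}$ for every $\ell$.*

*Proof.* Since $\mu_1>0$, we have $t_1>0$. Let $X_\ell$ be a random digit with law $\lambda_{\ell,\cdot}/t_1$. Put $\theta_0=1/t_1$ and $\theta_\ell=\mathbb E\pi(X_\ell)$. Eq. (3) gives $\mathbb EX_\ell=B\theta_{\ell-1}$. Hence

$$\Delta_\ell:=\operatorname{Var}X_\ell-\operatorname{Var}\pi(X_\ell)=\mathbb E[X_\ell^2-\pi(X_\ell)]-B^2\theta_{\ell-1}^2+\theta_\ell^2.$$

Multiplying by $B^{-2\ell}$ and summing over $\ell$ yields

$$\frac{t_1Q-1}{t_1^2}=\sum_{\ell=1}^LB^{-2\ell}\Delta_\ell+B^{-2L}(1-\theta_L^2).\tag{4}$$

For an independent copy $X'_\ell$ of $X_\ell$,

$$2\Delta_\ell=\mathbb E\big[(X_\ell-X'_\ell)^2-(\pi(X_\ell)-\pi(X'_\ell))^2\big].$$

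The integrand is zero when $|X_\ell-X_\ell'|\le1$ and positive otherwise. Thus $\Delta_\ell\ge0$, with equality exactly when the support of $X_\ell$ lies within two consecutive integers. Together with Eq. (4), this proves (a).

If $t_1Q=1$, every $\Delta_\ell$ vanishes. A law supported within two consecutive integers is determined by its mean. Therefore $\theta_{\ell-1}$ determines the law of $X_\ell$, and hence $\theta_\ell$. Induction from $\theta_0=1/t_1$ proves (b).

For (c), set $\theta_L=1$ and recursively $\theta_{\ell-1}=(I_\ell+\theta_\ell)/B\in(0,1]$. Let $X_\ell$ equal $I_\ell+1$ with probability $\theta_\ell$ and $I_\ell$ otherwise. These laws, multiplied by $1/\theta_0$, form a chain for which the right side of Eq. (4) is zero. ∎

### B.2 Queries That Cannot All Be Satisfied

**Variables.** Let $\omega\in\mathbb R^N$, where $N=d-k+1$. Its coordinates are arranged in blocks, and each block is divided into numbered groups. Every group has one *padding* coordinate in addition to those listed below.

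- Block $0$ has groups $i\in[J]$. Group $i$ contains two coordinates, $u_i$ and $v_i$.
- Block $\ell\in[L]$ has groups numbered $2e+\beta$, for $e\in[h]$ and $\beta\in\{0,1\}$. This group contains one coordinate for each digit whose bit in position $e$ is $\beta$.

Let $\lambda_{\ell,I}$ be the sum of the coordinates of block $\ell$ that belong to digit $I$. The forms in Section B.1 then become linear forms in $\omega$.

The blocks use

$$3J+2h(2^h+1)L\le d/2+2\cdot4^h\cdot k/12\le2d/3\le N$$

coordinates. The remaining coordinates are unused.

**Selecting a group.** For each block, define three forms $S_0,S_1,S_2$. They sum the block's coordinates with weights $1$, $g$, and $g^2$, respectively, where $g$ is the coordinate's group number. To *select group $g_0$ with mass $M$* is to require

$$(S_0,S_1,S_2)=M(1,g_0,g_0^2).$$

This implies $S_2-2g_0S_1+g_0^2S_0=0$, in which group $g$ has weight $(g-g_0)^2$. If the block is entirely nonnegative or entirely nonpositive, all its coordinates outside group $g_0$ must vanish.

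**The matrix.** The *fixed forms* are the $3(L+1)$ selection forms, the $2L-1$ left sides in Eq. (3), and the sums $U=\sum_iu_i$ and $V=\sum_iv_i$. There are $5L+4$ of them. For real arrays $a,b\in\mathbb R^{L\times J}$, define

$$P_q=t_1+V-\sum_ia_{q,i}u_i,\qquad P'_q=Q-\sum_ib_{q,i}v_i\qquad(q\in[L]).$$

The rows of $A(a,b)\in\mathbb R^{(k-1)\times N}$ are the fixed forms, their negatives, the forms $P_q$ and $P'_q$, and as many zero rows as needed. This is possible because $12L+8\le k-1$.

**Queries.** A *query* restricts $\omega$ to a closed orthant and places upper bounds on some rows of the matrix. In particular, it can prescribe the value of any fixed form. Fix $M>0$. For each of the $D$ indices $\iota=(q,i,\ell,e)\in[L]\times[J]\times[L]\times[h]$, we define the following queries.

- $\mathrm{Read}(\iota,\beta)$, for $\beta\in\{0,1\}$, requires $\omega\ge0$. It selects group $i$ of block $0$ and group $2e+\beta$ of block $\ell$, each with mass $M$. It also requires Eq. (3), $U=V=1$, $P_q\le1$, and $P'_q\le0$.
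- $\mathrm{Check}(\iota)$ requires block $0$ to be nonpositive and all other coordinates to be nonnegative. It selects group $i$ of block $0$ with mass $-M$. It also requires $U=-1$, $P_q\le0$, and $P'_q\le1$.

**Lemma 2.**

*(a) For all real arrays $a,b$ and every $\iota$, at least one of $\mathrm{Check}(\iota)$, $\mathrm{Read}(\iota,0)$, and $\mathrm{Read}(\iota,1)$ is infeasible for $A(a,b)$.*

*(b) If $M$ is large enough, then for every $\sigma\in\{0,1\}^D$ there are positive arrays $a,b$ such that $\mathrm{Check}(\iota)$ and $\mathrm{Read}(\iota,\sigma_\iota)$ are feasible for $A^\sigma:=A(a,b)$, for all $\iota$.*

*Proof.* (a) Suppose all three queries are feasible. In a solution of either read query, $u_i=v_i=1$, and the other entries of $u$ and $v$ vanish. Its array $\lambda$ is a chain, and the last two constraints give $t_1\le a_{q,i}$ and $Q\le b_{q,i}$. By Lemma 1(a), both weights are positive and

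$$1\le t_1Q\le a_{q,i}b_{q,i}.\tag{5}$$

In a solution of the check query, $u_i=-1$ and $v_i=V$, and the other entries of $u$ and $v$ vanish. This solution has $t_1,Q\ge0$. Its last two constraints therefore give $a_{q,i}\le-V$ and $-Vb_{q,i}\le1$. Hence $a_{q,i}b_{q,i}\le1$.

It follows that equality holds in Eq. (5) for both read solutions, and both have $t_1=a_{q,i}$. By Lemma 1(b), their chains are equal. Row $\ell$ of this chain is nonzero. However, every digit in its support must have bit $e$ equal to both $0$ and $1$, which is impossible.

(b) For each $(q,i)$, apply Lemma 1(c) to the even digits $I_\ell=\sum_{e=1}^h2^e\sigma_{(q,i,\ell,e)}$. Set $a_{q,i}=t_1$ and $b_{q,i}=Q=1/t_1$, using the resulting chain.

The digits $I_{\ell'}$ and $I_{\ell'}+1$ agree in positions $1,\dots,h$. To solve the read query, we can therefore place each row $\ell'$ of the chain in group $2e+\sigma_{(q,i,\ell',e)}$ of block $\ell'$, and set $u_i=v_i=1$. To solve the check query, set $u_i=-1$ and $v_i=-a_{q,i}$.

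In both cases, the padding coordinates of the selected groups supply the required masses, and all remaining coordinates are zero. There are finitely many such solutions, so one sufficiently large $M$ gives all padding coordinates the required signs. ∎

Fix this $M$ and these solutions. In every query, bound each unconstrained row by a constant large enough that all the chosen solutions remain valid. Each query now has the form

$$\omega\in O,\qquad A\omega\le c,$$

where the orthant $O$ and the vector $c\in\mathbb R^{k-1}$ do not depend on $\sigma$. Multiplying every $c$ and every solution by one positive factor preserves Lemma 2. We may thus assume that all chosen solutions satisfy $\|\omega\|_\infty\le2\epsilon$.

### B.3 The Hard Distributions

Write points of $\mathbb R^d$ as $z=(\omega,s)$ with $s\in\mathbb R^{k-1}$. Define the target classifier by

$$f^\sigma_0=0,\qquad f^\sigma_j(z)=\langle w^\sigma_j,z\rangle=(A^\sigma\omega)_j-s_j\qquad(j\in[k-1]).$$

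Put $r=\rho\epsilon$ and $\Gamma=1+2r\max_{\sigma,j}\|w_j^\sigma\|_1$. Let $T\ge1$ be a scale to be chosen later. We use three kinds of samples.

**Query samples.** A query $(O,c)$ is represented by the class-$0$ sample whose cube, of radius $\epsilon$, is

$$\{\omega\in O:\|\omega\|_\infty\le2\epsilon\}\times\prod_{j=1}^{k-1}\big[c_j+T^{-1}-2\epsilon,\ c_j+T^{-1}\big].$$

The classifier $f^\sigma$ fits $\mathrm{Check}(\iota)$ and $\mathrm{Read}(\iota,\sigma_\iota)$. Indeed, the chosen solution $\omega$, together with $s_j=c_j+T^{-1}$ for all $j$, lies in both the cube and $\mathcal C_0(f^\sigma)$.

**Anchors.** For $j\ge1$, let $z_j$ be the point with $\omega=0$, $s_j=-T^{-1}$, and $s_{j'}=\Gamma$ for $j'\ne j$. The *anchor* of class $j$ is the sample at

$$x_j=z_j+r\operatorname{sign}(w^\sigma_j).$$

The coordinatewise sign does not depend on $\sigma$, because the arrays in Lemma 2(b) are positive. The anchor's cube contains $z_j$. On this cube, $f^\sigma_j\ge T^{-1}$, while $f^\sigma_{j'}\le-\Gamma+2r\|w^\sigma_{j'}\|_1<0$ for $j'\notin\{0,j\}$. Hence every $f^\sigma$ fits every anchor.

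**Probes.** Draw a random point $Z=(\omega,s)$ as follows.

1. Draw $\omega$ uniformly from $\{-1,1\}^N$.
2. Independently draw a uniform *type* in $\{0,1,2\}$. For type $1$, set all $u_i$ to zero. For type $2$, set all $v_i$ to zero. For type $0$, change nothing.
3. Set $s_j=\max_\sigma(A^\sigma\omega)_j+\xi_j$, where the $\xi_j\in\{0,1\}$ are independent fair bits.

Then $\langle w_j^\sigma,Z\rangle\le0$ for all $j$ and $\sigma$.

Assign type $1$ to the rows $P_q$, type $2$ to the rows $P'_q$, and type $0$ to all other rows. Let $F_j$ be the event that $Z$ has the type of row $j$. On $F_j$, the value $(A^\sigma\omega)_j$ does not depend on $\sigma$, so

$$\langle w^\sigma_j,Z\rangle=-\xi_j\qquad\text{on }F_j.\tag{6}$$

Let $E_j=F_j\cap\{\xi_j=0\}$, which has probability $1/6$.

A class-$0$ *probe* is the sample at $TZ$. Every $f^\sigma$ fits it, since adding $\epsilon$ to each $s_j$ gives a point of $\mathcal C_0(f^\sigma)$. For $j\geq1$, a class-$j$ probe is the sample at $TZ+x_j$, with $Z$ conditioned on $E_j$. Every $f^\sigma$ fits it too, since translating the anchor by $TZ$ preserves $f^\sigma_j$ and increases no other score.

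**The distribution $\mathcal D^\sigma$.** The classes are equally likely. A sample of class $j\ge1$ is its anchor or a random probe, with probability $1/2$ each. For class $0$, draw $\iota$ uniformly and return

- $\mathrm{Read}(\iota,\sigma_\iota)$ with probability $5\tau$;
- $\mathrm{Check}(\iota)$ with probability $5\tau$;
- a random probe with probability $1-10\tau\ge2/3$.

This distribution has finite support. It is admissible because $f^\sigma$ fits all its samples. Only the read samples depend on $\sigma$.

### B.4 Every Accurate Classifier Commits to the Bits

Call a linear classifier *aligned* if it fits every anchor and, for each class, fails on a random probe of that class with probability at most $1/15$. This notion does not depend on $\sigma$. A classifier that is not aligned has $\mathcal R_{\max}>1/30\ge\tau$ under every $\mathcal D^\sigma$.

**Lemma 3.** *For all sufficiently large $T$ and every $\iota$, no aligned classifier fits all three samples $\mathrm{Check}(\iota)$, $\mathrm{Read}(\iota,0)$, and $\mathrm{Read}(\iota,1)$.*

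*Proof.* Suppose counterexamples exist along a sequence $T\to\infty$. There are finitely many indices and finitely many outcomes of $Z$. Passing to a subsequence, we may assume that $\iota$ is constant. We may also assume that, for each class, the set of outcomes whose probes are fitted is constant.

*Taking a limit.* Fix $j\ge1$. For each counterexample $f$, the function $f_j-f_0$ is positive at $z_j$ and negative somewhere in the cube of $\mathrm{Check}(\iota)$. It is therefore nonconstant. Dividing it by a positive number, write it as

$$\phi_T(z)=\langle\gamma_T,z\rangle+\zeta_T,\qquad\|\gamma_T\|_1=1.$$

The two points of opposite sign stay in a bounded set, so $\zeta_T$ is bounded. Along a further subsequence, $(\gamma_T,\zeta_T)\to(\gamma,\zeta)$ with $\gamma\ne0$.

If the class-$0$ probe of $Z$ is fitted, then $\phi_T(TZ)<\epsilon$. Dividing by $T$ and taking the limit gives $\langle\gamma,Z\rangle\le0$. If the class-$j$ probe of $Z$ is fitted, then $\phi_T(TZ+x_j)>0$, which gives $\langle\gamma,Z\rangle\ge0$. Consequently,

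$$\Pr(\langle\gamma,Z\rangle>0)\le\frac1{15},\qquad \Pr(\langle\gamma,Z\rangle\ne0\mid E_j)\le\frac6{15}+\frac1{15}<\frac12.\tag{7}$$

*Identifying the direction.* Fix any $\sigma$. Write $\gamma=\kappa w^\sigma_j+\gamma'$, choosing $\kappa$ so that the $s_j$ coordinate of $\gamma'$ is zero. By Eq. (6), $\langle\gamma,Z\rangle=\langle\gamma',Z\rangle$ on $E_j$.

If $\gamma'$ had a nonzero coordinate $s_{j'}$, flipping $\xi_{j'}$ would change this value while preserving $E_j$. The value would then be nonzero with conditional probability at least $1/2$, contrary to Eq. (7). Hence $\gamma'$ involves only $\omega$.

Flipping one random sign of $\omega$ shows in the same way that $\gamma'$ is supported on the coordinates set to zero on $F_j$. Thus $\gamma'$ is supported on $u$ if row $j$ is some $P_q$, and on $v$ if row $j$ is some $P'_q$. For every other row, $\gamma'=0$.

*Identifying the sign.* On $F_j\cap\{\xi_j=1\}$, an event of probability $1/6$, we now have $\langle\gamma,Z\rangle=-\kappa$. Eq. (7) gives $\kappa\ge0$.

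Suppose $\kappa=0$. Then $\langle\gamma,Z\rangle$ is a nonzero linear function of $\omega$. Given type $0$, it is symmetrically distributed, and it is nonzero with probability at least $1/2$. It is therefore positive with overall probability at least $1/12$, contrary to Eq. (7). Hence $\kappa>0$.

*Bounding the offset.* The only nonzero $s$ coordinate of $\gamma$ is $s_j$. The point $z_j$ is bounded, has $\omega=0$, and has $s_j\to0$. Thus $\phi_T(z_j)>0$ implies $\zeta\ge0$.

*Conclusion.* Apply this argument to all $j$ along a common subsequence. There are real arrays $a,b$ such that the $j$th limiting function is

$$\kappa_j\big[(A(a,b)\omega)_j-s_j\big]+\zeta_j,\qquad\kappa_j>0,\quad\zeta_j\ge0.$$

Take any of the three queries $(O,c)$. For each $T$, its cube contains a point at which all $f_j-f_0$, $j\ge1$, are negative. These points are bounded, and any limit point satisfies $\omega\in O$ and $A(a,b)\omega\le s\le c$. All three queries are therefore feasible for $A(a,b)$, contradicting Lemma 2(a). ∎

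### B.5 Completing the Proof

Fix $T$ as in Lemma 3, draw $\sigma$ uniformly, and run the learner on $\mathcal D^\sigma$. The classes, sample kinds, indices, and probes can all be drawn independently of $\sigma$.

Call an index *seen* if its read sample is drawn. The expected number of read samples is $5\tau m\le D/20$. By Markov's inequality, at least $D/2$ indices are unseen with probability at least $9/10$.

Condition on draws for which this holds, on the seen bits, and on the learner's randomness. The output $f$ is now fixed, while the unseen bits remain independent and uniform. If $f$ is not aligned, then $\mathcal R_{\max}(f)>\tau$.

If $f$ is aligned, Lemma 3 gives each unseen index $\iota$ a value $\beta_\iota$ such that $f$ fails on $\mathrm{Check}(\iota)$ or on $\mathrm{Read}(\iota,\beta_\iota)$. With probability at least $1/2$, the equality $\sigma_\iota=\beta_\iota$ holds for at least half of the unseen indices. Each such index contributes at least $5\tau/D$ to the error of class $0$. In that event,

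$$\mathcal R(f,0)\ge\frac D4\cdot\frac{5\tau}D>\tau.$$

The failure probability, averaged over $\sigma$, is therefore at least $9/20$. It is at least this large for some fixed $\sigma$. ∎

## Appendix C: Proofs of Theorems 3 and 4

We use two published facts.

- **Sign patterns** (Matoušek 2002, Theorem 6.2.1). If $H\ge p\ge2$, then $H$ real polynomials of degree at most $k$ in $p$ variables have at most $(50kH/p)^p$ sign patterns in $\{-1,0,1\}^H$.
- **Consistent learning** (Blumer et al. 1989). Let $\Pi(n)$ bound the number of error patterns of a class on $n$ samples. For $n\ge8/\alpha$, the probability that some member with error above $\alpha$ fits $n$ independent samples is at most $2\Pi(2n)2^{-\alpha n/2}$. The measurability condition of this result holds here because our classes are semialgebraic.

**Proof of Theorem 3.** Fix a label $y$. Let $G$ be the matrix with rows $w_y-w_j$, and let $g(x)$ be the vector with entries $f_y(x)-f_j(x)$, for $j\ne y$. Then $f$ fits $(x,y,r)$ exactly when

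$$\Phi(\nu):=\nu^\top g(x)-r\|G^\top\nu\|_1>0\qquad\text{for all nonzero }\nu\in\mathbb R_{\ge0}^{k-1}.\tag{8}$$

For $r\ge0$, this follows from Eq. (2) and the triangle inequality. For $r<0$, apply the minimax theorem to $\nu^\top(g(x)+G\delta)$, with $\nu$ in the simplex and $\|\delta\|_\infty\le|r|$.

The equations $(G^\top\nu)_i=0$ divide the orthant into pointed polyhedral cones, and $\Phi$ is linear on each cone. It suffices to test Eq. (8) on their extreme rays. Each ray satisfies $k-2$ independent equations among the $d+k-1$ equations $\nu_j=0$ and $(G^\top\nu)_i=0$. It is therefore generated by one of

$$R=2\binom{d+k-1}{k-2}$$

signed cofactor vectors, which we call *candidates*. Their entries are polynomials of degree at most $k-2$ in the $p$ parameters. Eq. (8) holds if and only if $\Phi$ is positive at every nonzero, nonnegative candidate.

First fix the signs of all entries of $\nu$ and $G^\top\nu$, for every label and candidate. This involves at most $kR(k+d)\le2pR$ polynomials, so there are at most $(100kR)^p$ choices. Each choice determines which candidates are tested and makes every $\|G^\top\nu\|_1$ a polynomial.

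Given this choice, the error pattern on $n\ge p$ samples is determined by the signs of at most $nR$ polynomials of degree at most $k$. Hence

$$\Pi(n)\le(5000k^2R^2n/p)^p.$$

Take $n=km$ and $\alpha=\tau/k$, and put $\chi=\tau m/p$. A classifier with $\mathcal R_{\max}>\tau$ has average error above $\alpha$. The probability that such a classifier fits the training set is at most

$$2\big(10^4k^3R^2\tau^{-1}\chi\,2^{-\chi/2}\big)^p.$$

This is at most $1/3$ once $\chi\ge C'\log(kR/\tau)$, for a sufficiently large absolute constant $C'$. That choice also ensures $n\ge\max(p,8/\alpha)$. Finally, $R\le2\binom{d+k}{k}$ gives $\log(kR)=O(k\log(d/k))$, which proves the theorem. ∎

**Proof of Theorem 4.** Eq. (2) tests $\Phi$ only at the $k-1$ unit vectors. The same count applies with these vectors as the candidates, so $R=k-1$. It then suffices that $\chi\ge C''\log(k/\tau)$ for an absolute constant $C''$. ∎
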